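# Task-Local Differentially Private Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Khodak, Caldas and Talwalkar distinguish four notions of differential privacy for meta-learning. In one of them, *task-local* privacy, each record is randomized before its own task-owner sees it. We ask whether task similarity can still be exploited under this notion. For convex Lipschitz losses in dimension $d$, we determine the minimax transfer risk up to universal constants for every number of tasks $T\le e^{d/100}$. It contains a privacy cost that does not decrease with $T$. In the few-shot regime, no method beats the better of two baselines by more than a constant factor: ignoring the training tasks, or using one global model without adaptation. This holds under arbitrary interaction, even though the test task uses its data in the clear. We then show that, for a constant privacy budget, $e^{\tilde O(d)}$ tasks restore the non-private rate in this regime. Under each of the other three notions, polynomially many tasks suffice.

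## 1 Introduction

Parameter-transfer meta-learning uses past tasks to choose an initialization for future ones. Its benefit is well understood for convex $G$-Lipschitz losses on a domain of diameter $D$. A task that learns alone from $m$ records has excess risk of order $GD/\sqrt m$. If the optimal parameters of the tasks lie within about $V$ of a common point, a single global model has excess risk $O(GV)$. Learning an initialization and then adapting it gives $O(GV/\sqrt m)$, which improves on both (Denevi et al., 2019; Khodak et al., 2019).

Li et al. (2020) organize the privacy requirements for this problem into four notions of differential privacy (DP): *global*, *local*, *task-global* and *task-local*. They prove learning guarantees for the third and compare it empirically with the second. The fourth is defined but not studied, and we know of no later analysis of its transfer risk. It is the only one of the four that protects a person from the institution that collects their record, such as a patient from a hospital.

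One might expect its cost to vanish as tasks accumulate. The meta-learner needs only one vector in $\mathbb R^d$, the noise added to gradients is unbiased, and the test task adds no noise at all. So we ask: *can more tasks make up for not trusting the task-owners?* The answer is that they can, but exponentially many are needed.

Our main contributions are:

1. We determine the minimax transfer risk under task-local $\varepsilon$-DP for $\varepsilon\le1$ and $T\le e^{d/100}$. Up to universal constants it is
$$G\min\left\{\frac D{\sqrt m},\ \ V\min\Big\{1,\sqrt{\tfrac d{\varepsilon^2m}}\Big\}+D\sqrt{\tfrac d{\varepsilon^2mT}}\right\}.$$
The main new ingredient is the lower bound for the term in $V$, which we call the *floor*. It holds for linear losses, fully interactive protocols and arbitrary test-time algorithms.
2. We show that the floor eventually disappears. For constant $\varepsilon$, a non-interactive protocol attains $O(GV/\sqrt m)$ once $\log T=\tilde O(d)$, provided that $m\le d$ or the losses are linear. The exponent is then optimal up to logarithms. The protocol expresses the optimal value of a convex program as an average of products with one factor per record.
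3. We obtain an exponential separation between task-local DP and all three other notions.

### 1.1 Related Work

**Private Meta-Learning and Personalization.** Zhou and Bassily (2022) study convex meta-learning with a trusted meta-learner. Bietti et al. (2022) and Aliakbarpour et al. (2024) also work with a trusted curator, and the latter separate several models of that kind. Lowy and Razaviyayn (2021) and Liu et al. (2022) study task-global privacy in federated learning. In these models a task-owner may compute on its raw dataset, and our lower bound shows that this ability is essential. Without privacy, Chen et al. (2023) prove that pooling or isolated training is essentially minimax optimal for smooth, strongly convex losses. That alternative is false for Lipschitz losses without privacy. We show that task-local DP brings it back.

**Lower Bounds for Local Privacy.** Locally private convex optimization over one distribution needs only polynomially many records (Duchi et al., 2018), unless interaction is forbidden (Dagan and Feldman, 2020). When all users share one distribution, randomizing each record and randomizing each user's whole dataset give essentially the same mean estimation rates over a wide range of parameters (Kent et al., 2024). These two models correspond to task-local and local DP, which we separate exponentially using heterogeneous tasks.

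The closest techniques connect privacy to communication complexity (McGregor et al., 2010; Duchi and Rogers, 2019; Joseph et al., 2020) or concern statistics of several records (Feldman and Ghazi, 2017; Ghazi et al., 2024). In the latter problems all records come from one population, whereas each of our task distributions is sampled only $m$ times. We use the classical discrepancy bound for inner products (Chor and Goldreich, 1988). Our contribution is to make the location of a good initialization depend on such inner products while keeping all task optima close together.

**Tools for the Upper Bounds.** Our first algorithm is Reptile (Nichol et al., 2018) with private gradients. Its analysis resembles that of local SGD with an outer step size (Khaled et al., 2025). Our second algorithm uses the regularized meta-objective of Denevi et al. (2019). We estimate that objective through a Kac–Rice change of variables, the same one used to analyze objective perturbation (Chaudhuri et al., 2011). For linear losses we adapt a Fourier argument with truncated phases from quantum gradient and mean estimation (Jordan, 2005; Cornelissen et al., 2022). Our protocols are classical.

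## 2 Task-Local Privacy in a Meta-Learning Context

### 2.1 Parameter Transfer

Let $\Theta\subset\mathbb R^d$ be a known compact convex set of diameter at most $D$, with Euclidean projection $\Pi$. We identify a record with its loss, a convex $G$-Lipschitz function $\ell:\Theta\to\mathbb R$. A task is a distribution $\mathcal P$ over records, with risk $\ell_{\mathcal P}=\mathbb E_{\ell\sim\mathcal P}\,\ell$ and a risk minimizer $\theta_{\mathcal P}$. Tasks come from an unknown distribution $\mathcal Q$ that satisfies
$$\mathbb E_{\mathcal P\sim\mathcal Q}\|\theta_{\mathcal P}-\phi^*\|^2\le V^2\quad\text{for some }\phi^*\in\Theta,\tag{1}$$
where $V\in[0,D]$ is known.

A training protocol runs on $T$ independent tasks, each with $m$ independent records, and produces a transcript $\tau$. A fresh task $\mathcal P\sim\mathcal Q$ then receives $\tau$ and a sample $S\sim\mathcal P^m$, and outputs any $\hat\theta(\tau,S)\in\Theta$. As in Li et al. (2020), this last step has no privacy constraint. The *transfer risk* is $\mathbb E[\ell_{\mathcal P}(\hat\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})]$.

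### 2.2 Threat Model

Each of the $mT$ training records has its own owner. All parties post messages on a public board, for any number of rounds, and the board determines who speaks next. A record-owner's message may depend on its record, its private coins and the board. Task-owners and the meta-learner hold no data. There is no trusted shuffler or secure aggregation.

The protocol is **task-local $\varepsilon$-DP** if changing one record changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$. This includes every scheme that passes each record through an $\varepsilon$-DP local randomizer. We define
$$R^*=\sup_\Theta\ \inf_{\text{protocol},\,\hat\theta}\ \sup_{\mathcal Q\text{ satisfying (1)}}\ \text{transfer risk},$$
where the infimum is over task-local $\varepsilon$-DP protocols. Table 1 compares this notion with the other three.

**Table 1.** Worst-case transfer risk for $\varepsilon=1$, $m\le d$, $V=D/\sqrt m$ and $dm^2\le T\le e^{d/100}$ (Corollary 3.1). Learning with no training tasks gives $O(GV)$.

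| Notion of DP | Protected unit | Noise added by | Transfer risk |
|---|---|---|---|
| Global | A task's dataset | Meta-learner | $O(GV/\sqrt m)$ |
| Local | A task's dataset | Task-owner | $O(GV/\sqrt m)$ |
| Task-global | A record | Task-owner | $O(GV/\sqrt m)$ |
| Task-local | A record | Record-owner | $\Theta(GV)$ |

## 3 Task-Local Private Parameter-Transfer

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

### 3.1 Algorithms

For $\varepsilon\le1$, Duchi et al. (2018) construct an $\varepsilon$-DP local randomizer $\mathcal R$ on the unit ball of $\mathbb R^d$ such that
$$\mathbb E\,\mathcal R(g)=g,\qquad\|\mathcal R(g)\|\le B_\varepsilon:=C\sqrt d/\varepsilon.$$
Our first method applies it to every gradient.

> **Algorithm 1** (step sizes $\eta>0$ and $\beta\le\frac12$). Choose $\phi_1\in\Theta$. For $t=1,\dots,T$:
>
> 1. Set $\theta_{t,1}=\phi_t$.
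> 2. For $i=1,\dots,m$, the owner of $\ell_{t,i}$ takes a subgradient $g$ at $\theta_{t,i}$ with $\|g\|\le G$ and posts $\tilde g=G\,\mathcal R(g/G)$. Set $\theta_{t,i+1}=\Pi(\theta_{t,i}-\eta\tilde g)$.
> 3. Set $\Delta_t=\phi_t-\theta_{t,m+1}$ and $\phi_{t+1}=\Pi(\phi_t-\beta\Delta_t)$.
>
> The test task runs step 2 from a uniformly chosen $\phi_t$, simulating $\mathcal R$ itself, and averages its first $m$ iterates.

We also use two baselines. *Isolation* runs SGD on the test sample alone. *Pooling* runs SGD on $\mathbb E_{\mathcal P}\ell_{\mathcal P}$, using each training task as one batch of $m$ randomized subgradients, and ignores the test sample.

Our second method is meant for very large $T$. For $\lambda=G/(V\sqrt m)$ and $S=(\ell_1,\dots,\ell_m)$, let
$$M_S(\phi)=\min_{\theta\in\Theta}\ \frac1m\sum_{i=1}^m\ell_i(\theta)+\frac\lambda2\|\theta-\phi\|^2.\tag{2}$$
No party can compute this value. However, Appendix A.3 constructs a random seed $\omega$ and complex functions $a,q_1,\dots,q_m$ such that, for every $S$,
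$$M_S(\phi)\approx\mathbb E_\omega\Big[a(\omega)\prod_{i=1}^mq_i(\omega,\ell_i)\Big].\tag{3}$$
Adding independent centered noise to the factors does not change the right-hand side.

> **Algorithm 2.** Divide the training tasks evenly among the points $\phi$ of a $V$-net of $\Theta$.
>
> 1. Each task receives a fresh public seed $\omega$ for its point $\phi$.
> 2. The owner of record $i$ posts $\tilde q_i$, which is $q_i(\omega,\ell_i)$ plus Laplace noise.
> 3. The meta-learner selects the point $\hat\phi$ whose tasks have the smallest average of $\operatorname{Re}\big(a(\omega)\prod_i\tilde q_i\big)$.
>
> The test task outputs the minimizer in (2) for $\phi=\hat\phi$.

### 3.2 Privacy Guarantees

In Algorithms 1 and 2 and in pooling, each record-owner posts one message through an $\varepsilon$-DP randomizer. The Laplace scale for Algorithm 2 is given in Lemma A.5. Everything else is post-processing, so all three protocols are task-local $\varepsilon$-DP.

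### 3.3 Learning Guarantees

We first explain why additional tasks may not help. In our hard instance, each task has two random strings $u$ and $v$, and each record reveals at most one of them. The task also has a slight slope along a long axis of $\Theta$. We shape $\Theta$ so that optimizing over the remaining coordinates adds a second slope along this axis, determined by the inner product $u\cdot v$ modulo 3. The sum of the two slopes has the same sign $\sigma$ in every task, so all optima lie near the same end of the axis.

To find that end, one must compare the two slopes. The meta-learner can learn the distribution of the first, but privacy hides the second up to an exponentially small advantage per task. The test task can see its own second slope, but has too few records to measure its first. With constant probability, the two views together do not determine $\sigma$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$, $0\le V\le D$, and $1\le T\le e^{d/100}$. Then, up to universal constant factors,*
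$$R^*\asymp G\min\left\{\frac D{\sqrt m},\ \ V\min\Big\{1,\sqrt{\tfrac d{\varepsilon^2m}}\Big\}+D\sqrt{\tfrac d{\varepsilon^2mT}}\right\}.$$
*The upper bound holds for every $T$ and is attained by isolation, pooling or Algorithm 1. The lower bound holds already for linear losses. It also holds when each owner posts one message through an adaptively chosen $(\varepsilon,\delta)$-DP randomizer with $\delta\le1/(16mT)$.*

When $\varepsilon^2m\le d$, one of the two baselines is therefore optimal, and combining training tasks with adaptation gains only a constant factor in the worst case. When $\varepsilon^2m>d$, adaptation can help, but the floor is $\sqrt d/\varepsilon$ times the non-private rate. Algorithm 1 attains this floor while randomizing the test gradients too. In effect, the test task pays for privacy that it did not request.

The floor also survives the smoothness and quadratic growth assumptions of Li et al. (2020). Requiring growth with constant $\alpha$ only caps the lower bound at the single-task rate $G^2/(\alpha m)$; see Remark A.1.

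Our second theorem shows that a restriction on $T$ is necessary.

**Theorem 3.2.** *Let $\varepsilon\in(0,1]$, $0<V\le D$, and $\Lambda=\log(2dmD/V)$. Algorithm 2 is non-interactive and task-local $\varepsilon$-DP. It has transfer risk at most $CGV/\sqrt m$ in each of the following cases:*

*(a) the losses are convex and $\log T\ge C\big(d\Lambda+\min\{m\log(2/\varepsilon),\,d^2/\varepsilon^2\}\big)$;*

*(b) the losses are linear and $\log T\ge Cd\Lambda/\varepsilon^2$.*

A direct way to obtain (3) would be to guess an entire SGD trajectory and have each owner confirm its step. This has an exponent of order $md$. We instead guess only the minimizer and check, with a Fourier kernel, that the gradients there nearly sum to zero. A Hessian determinant makes the accepted guesses have total weight one. Both the kernel and the determinant split into products over records.

**Corollary 3.1.** *Let $\varepsilon=1$, $m\le d$ and $V=D/\sqrt m$. Under global, local or task-global DP, $T\ge dm^2$ tasks give transfer risk $O(GV/\sqrt m)$. Under task-local DP,*
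$$R^*=\Theta(GV)\ \text{ for }T\le e^{d/100},\qquad R^*=O(GV/\sqrt m)\ \text{ for }T\ge e^{Cd\log(2d)}.$$

## 4 Conclusions

We have determined the minimax transfer risk of convex meta-learning under task-local DP for up to exponentially many tasks. Finding a good initialization can require a joint computation on several records of one task, and local randomization hides the result of that computation almost completely.

For constant $\varepsilon$, the number of tasks that removes the resulting floor is $e^{\tilde\Theta(d)}$, both for few-shot convex tasks and for linear tasks of any size. For nonlinear losses with $m\gg d$, we only place its logarithm between $\Omega(d)$ and $\tilde O(\min\{m,d^2\})$. We also leave open how this threshold depends on $\varepsilon$, and the rates for $\varepsilon>1$.

## A Proofs of Learning Guarantees

**Setting A.1.** We rescale the losses so that $G=1$, and write $\kappa=e^\varepsilon-1$. Grouping the conditional probabilities of the messages by sender gives
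$$\Pr(\tau\mid z_1,\dots,z_{mT})=p_0(\tau)\prod_{j=1}^{mT}p_j(\tau\mid z_j),\tag{4}$$
where $z_j$ is the record of owner $j$. Privacy implies $p_j(\tau\mid z)\le e^\varepsilon p_j(\tau\mid z')$ for all $j,z,z'$ and every transcript that can occur. We write sums over $\tau$. For continuous messages these become integrals of densities. Our lower bounds use finitely many possible records, so null sets cause no difficulty.

### A.1 Gradient-Based Upper Bound

**Lemma A.1.** *Run Algorithm 1 with any conditionally unbiased subgradient estimates of second moment at most $B^2$. In the update of $\phi_t$, allow $\Delta_t$ to be replaced by a conditionally unbiased estimate with mean squared error at most $U^2$. Then the transfer risk is at most*
$$\frac1{2\eta m}\Big(\frac{D^2}{\beta T}+2V^2+\beta U^2\Big)+\frac{\eta B^2}2.$$

*Proof.* Let $\theta_t^*=\theta_{\mathcal P_t}$, and let $E_t$ be the expected excess risk of the average iterate on task $t$. Since $\phi_t$ is independent of that task, the transfer risk equals $\frac1T\sum_tE_t$. The usual SGD calculation, keeping its last term, gives
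$$2\eta mE_t\le\mathbb E\big[\|\phi_t-\theta_t^*\|^2-\|\phi_t-\Delta_t-\theta_t^*\|^2\big]+\eta^2mB^2.$$
The expression in brackets is
$$2\langle\Delta_t,\phi_t-\theta_t^*\rangle-\|\Delta_t\|^2\le2\langle\Delta_t,\phi_t-\phi^*\rangle+2\|\phi^*-\theta_t^*\|^2-\tfrac12\|\Delta_t\|^2.$$
The outer update gives
$$2\,\mathbb E\langle\Delta_t,\phi_t-\phi^*\rangle\le\frac{\mathbb E\|\phi_t-\phi^*\|^2-\mathbb E\|\phi_{t+1}-\phi^*\|^2}\beta+\beta\,\mathbb E\|\Delta_t\|^2+\beta U^2.$$
Because $\beta\le\frac12$, the terms in $\|\Delta_t\|^2$ have a nonpositive sum. Summing over $t$ and applying (1) proves the claim. ∎

### A.2 Lower Bounds

We begin with identical tasks. This is a standard Fisher information argument (compare Barnes et al., 2020). We include it to cover the raw test sample.

**Lemma A.2.** *Even for $V=0$ and linear losses, $R^*\ge cD\,(m+\kappa^2mT/d)^{-1/2}$.*

*Proof.* Let $\Theta=[-\frac D{2\sqrt d},\frac D{2\sqrt d}]^d$ and $b=\frac18(m+\kappa^2mT/d)^{-1/2}$. Draw one $\mu$ uniformly from $[-b,b]^d$. In every task, a record is $x\in\{\pm1\}^d$ with independent coordinates and mean $\mu$, and its loss is $-\langle x,\theta\rangle/\sqrt d$. The excess risk of $\theta$ is at least
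$$\frac D{2d}\sum_k|\mu_k|\,\mathbf 1\{\mu_k\theta_k\le0\}.$$

The scores $s_k(x)=(x_k-\mu_k)/(1-\mu_k^2)$ are centered and orthogonal, with variances at most $4/3$. Put $\bar p_j(\tau)=\mathbb E_x\,p_j(\tau\mid x)$. By (4), the score of $\tau$ for $\mu_k$ is $\sum_jg_{jk}(\tau)$, where
$$g_{jk}(\tau)=\mathbb E_x\Big[s_k(x)\Big(\frac{p_j(\tau\mid x)}{\bar p_j(\tau)}-1\Big)\Big].$$
Privacy and Bessel's inequality give $\sum_kg_{jk}^2\le\frac43\kappa^2$. For distinct owners $j,j'$ with records $x,x'$, equation (4) gives $\mathbb E[g_{jk}g_{j'k}]=\mathbb E[s_k(x)s_k(x')]=0$. Hence the Fisher informations $I_k(\mu)$ of the pair $(\tau,S)$ satisfy
$$\sum_kI_k(\mu)\le\tfrac43(\kappa^2mT+md).$$

Let $\mathrm{TV}_k(\mu)$ be the total variation distance between the laws of $(\tau,S)$ before and after negating $\mu_k$. It is at most $\frac12\int_{-b}^b\sqrt{I_k}\,d\mu_k$. By Jensen's inequality,
$$\frac1d\sum_k\mathbb E_\mu\mathrm{TV}_k\le b\sqrt{\tfrac43(m+\kappa^2mT/d)}\le\frac16.$$
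The probabilities of $\mu_k\hat\theta_k\le0$ under the two signs of $\mu_k$ sum to at least $1-\mathrm{TV}_k$. The average risk is therefore at least
$$\frac D{4d}\sum_k\mathbb E\big[|\mu_k|(1-\mathrm{TV}_k)\big]\ge\frac{Db}4\Big(\frac12-\frac16\Big).\qquad∎$$

The next lemma shows that a task's inner product stays hidden. Its second-moment step is the multiplicative-system argument of Azuma (1967).

**Lemma A.3.** *Let $\gamma\in(0,1]$ and an integer $r\ge1$ satisfy $m\gamma^2\kappa^2\le r/2$. Split the owners in one task into sets $I_1,I_2$, and fix the records of all other tasks. Given $u,v\in\mathbb F_3^r$, suppose each $i\in I_1$ independently holds a record $z_i(u)$ with probability $\gamma$ and a fixed record $z_i(\bot)$ otherwise. Suppose the same holds for $I_2$ with $v$ in place of $u$. Let $P^{(k)}$ be the law of the transcript when $(u,v)$ is uniform subject to $u\cdot v=k$. Then*
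$$\mathrm{TV}(P^{(k)},P^{(k')})\le4e^{-r/4}\quad\text{for all }k,k'\in\mathbb F_3.$$

*Proof.* Let $P_\bot$ be the law of the transcript when every owner $i$ in the task holds $z_i(\bot)$. Put
$$e_i(\tau,u)=\frac{p_i(\tau\mid z_i(u))}{p_i(\tau\mid z_i(\bot))}-1,$$
so that $|e_i|\le\kappa$. By (4), the law of the transcript given $(u,v)$ is
$$P_{u,v}(\tau)=P_\bot(\tau)A_1(\tau,u)A_2(\tau,v),\qquad A_l(\tau,\cdot)=\prod_{i\in I_l}\big(1+\gamma e_i(\tau,\cdot)\big).$$

Fix $u$. For every $J\subseteq I_1$, the measure $P_\bot\prod_{i\in J}(1+e_i)$ is a transcript law, so it has mass one. Induction on $|J|$ gives $\mathbb E_\bot\prod_{i\in J}e_i=0$ for every nonempty $J$. Since $0\le(1+\gamma e_i)^2\le1+\gamma^2\kappa^2+2\gamma e_i$, expanding the product yields
$$\mathbb E_\bot A_1(\tau,u)^2\le(1+\gamma^2\kappa^2)^{|I_1|}.$$
The same argument applies to $A_2$.

Let $\chi$ be either nontrivial additive character of $\mathbb F_3$. The matrix $\big(3^{-r/2}\chi(u\cdot v)\big)_{u,v}$ is unitary. Thus, for independent uniform $u,v$ and each $\tau$,
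$$\big|\mathbb E_{u,v}\,\chi(u\cdot v)A_1A_2\big|\le3^{-r/2}(\mathbb E_uA_1^2)^{1/2}(\mathbb E_vA_2^2)^{1/2}.$$
Averaging over $P_\bot$ and applying Cauchy–Schwarz gives
$$\big\|\mathbb E_{u,v}\,\chi(u\cdot v)P_{u,v}\big\|_1\le3^{-r/2}(1+\gamma^2\kappa^2)^{m/2}\le3^{-r/2}e^{r/4}\le e^{-r/4}.$$

Let $\pi_k=\Pr(u\cdot v=k)$ and $\bar P=\mathbb E_{u,v}P_{u,v}$. The function $3\cdot\mathbf 1\{u\cdot v=k\}-1$ is the sum of $\chi(u\cdot v-k)$ over the two nontrivial characters. Hence $\|3\pi_kP^{(k)}-\bar P\|_1\le2e^{-r/4}$. Comparing total masses gives $|3\pi_k-1|\le2e^{-r/4}$, and so $\|P^{(k)}-\bar P\|_1\le4e^{-r/4}$. The triangle inequality completes the proof. ∎

**Lemma A.4.** *Let $r=\lfloor(d-2)/18\rfloor$, suppose $1\le T\le e^{r/4}/32$, and put $\gamma=\min\{1,\sqrt{r/(2m\kappa^2)}\}$. Then, for linear losses,*
$$R^*\ge c\min\{\gamma V,\ D/\sqrt m\}.$$

*Proof.* Assume $V>0$, and put $\rho=\frac14\min\{V,D/(\gamma\sqrt m)\}\le D/4$.

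*The domain.* Let $n=9r$. Choose unit vectors $c_u\in\mathbb R^n$, for $u\in\mathbb F_3^r$, with pairwise inner products at most $\frac12$. A greedy choice from $\{\pm n^{-1/2}\}^n$ succeeds. Indeed, by Hoeffding's inequality each chosen vector excludes a fraction at most $e^{-n/8}$ of this set, and $3^re^{-9r/8}<1$.

Let $h(u,v)\in\{-1,0,1\}$ be the integer representing $u\cdot v$. Let $\Theta$ be the convex hull of the points
$$\theta_{s,u,v}=\big(sD/4,\ \rho c_u,\ \rho c_v,\ s\rho\,h(u,v)\big),\qquad s\in\{\pm1\},\quad u,v\in\mathbb F_3^r,$$
padded with zeros to dimension $d$. These points have norm at most $D/2$, so $\Theta$ has diameter at most $D$.

*The tasks.* A task is indexed by $(j,u,v)$ with $j\in\{\pm1\}$. Its records have loss $-\langle z,\theta\rangle$, where
$$z=(\zeta/2,\ x/2,\ x'/2,\ \gamma/16).$$
Here $\zeta\in\{\pm1\}$ has mean $-j\gamma\rho/(4D)$. Independently, a fair coin selects $(c_u,0)$ or $(0,c_v)$. The pair $(x,x')$ equals the selected pair with probability $\gamma$ and is zero otherwise. Then $\|z\|\le1$, and
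$$\langle\mathbb Ez,\theta_{s,u',v'}\rangle=\frac{\gamma\rho}{32}\Big[s\big(2h(u',v')-j\big)+8\langle c_u,c_{u'}\rangle+8\langle c_v,c_{v'}\rangle\Big].\tag{5}$$

For $\sigma\in\{\pm1\}$, define $\mathcal Q_\sigma$ by drawing $j$ uniformly and then drawing $(u,v)$ uniformly subject to $h(u,v)=(j+\sigma)/2$. Every such task has $2h(u,v)-j=\sigma$. The bracket in (5) therefore equals $17$ at $\theta_{\sigma,u,v}$ and $15$ at $\theta_{-\sigma,u,v}$. It is at most $3+8+4=15$ at every other generating point.

So $\theta_{\sigma,u,v}$ is the unique risk minimizer. It lies within $\sqrt3\rho\le V$ of $(\sigma D/4,0,0,0)$, and hence within $V$ of the projection of that point onto $\Theta$. Thus $\mathcal Q_\sigma$ satisfies (1).

Suppose the first coordinate of $\theta\in\Theta$ satisfies $\sigma\theta_1\le0$. Any convex combination representing $\theta$ then puts weight at most $\frac12$ on the minimizer. Consequently
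$$\sigma\theta_1\le0\quad\Longrightarrow\quad\ell_{\mathcal P}(\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})\ge\gamma\rho/32.\tag{6}$$

*The training transcript.* Switch the training tasks from $\mathcal Q_{+1}$ to $\mathcal Q_{-1}$ one at a time. At each switch, condition on the records of the other tasks. Condition also on the switched task's $j$, its signs $\zeta$ and its fair coins. The joint law of these variables does not depend on that task's $\sigma$. What remains is the situation of Lemma A.3, with two values of $u\cdot v$. The transcript laws under $\mathcal Q_{+1}$ and $\mathcal Q_{-1}$ are therefore within $4Te^{-r/4}\le\frac18$ in total variation.

*The test task.* Under either $\mathcal Q_\sigma$, the test task has $h(u,v)=0$ with probability $\frac12$. Given this event, $(u,v)$ has the same law for both values of $\sigma$, and $j=-\sigma$. The test sample then depends on $\sigma$ only through $m$ independent signs with mean $\sigma b$, where $b=\gamma\rho/(4D)\le1/(16\sqrt m)$. The two laws of these signs have KL divergence $mb\log\frac{1+b}{1-b}\le3mb^2$. By Pinsker's inequality they are within $\frac18$ in total variation.

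Given $\sigma$, the test task is independent of $\tau$. Conditionally on $h(u,v)=0$, the two laws of $(\tau,S)$ are thus within $\frac14$. For uniform $\sigma$, every rule has $\sigma\hat\theta_1\le0$ with conditional probability at least $\frac38$. By (6), its average transfer risk is at least $\frac12\cdot\frac38\cdot\frac{\gamma\rho}{32}$. ∎

**Proof of Theorem 3.1.** *Upper bound.* Isolation has risk at most $D/\sqrt m$. If $\varepsilon^2m>d$, apply Lemma A.1 with $B=B_\varepsilon$, $U=0$, $\beta=\frac12$ and the best $\eta$. This gives risk at most $B_\varepsilon\sqrt{2(V^2+D^2/T)/m}$, as required.

If $\varepsilon^2m\le d$, use pooling. Each batch average is an unbiased subgradient of $\mathbb E_{\mathcal P}\ell_{\mathcal P}$ with second moment at most $1+B_\varepsilon^2/m\le Cd/(\varepsilon^2m)$. The expected risk of the average SGD iterate thus exceeds that of $\phi^*$ by at most $CD\sqrt{d/(\varepsilon^2mT)}$. By (1) and the Lipschitz property, $\phi^*$ has transfer risk at most $V$.

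*Lower bound.* We have $\kappa\le4\varepsilon$ for all $\varepsilon\le2$. If $d\ge1000$, then $e^{d/100}\le e^{r/4}/32$, so Lemmas A.2 and A.4 both apply. The larger of their bounds is at least a constant times the claimed rate. If $d<1000$, then $T\le e^{10}$ and
$$V\sqrt{d/(\varepsilon^2m)}\le e^5D\sqrt{d/(\varepsilon^2mT)},$$
so Lemma A.2 alone suffices.

*Approximate privacy.* We use a simple form of the reduction from approximate to pure local privacy (compare Bun et al., 2018). Let $q$ be the output density of a randomizer on one fixed input, and let $p$ be its density on any input. Clipping $p$ to $[e^{-\varepsilon}q,e^\varepsilon q]$ removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one by moving toward the appropriate end of this interval.

The result is a $2\varepsilon$-DP randomizer within total variation $\delta$ of the original on every input. Replacing all randomizers changes each transcript law by at most $mT\delta\le\frac1{16}$. The final total variation bounds $\frac16$ and $\frac14$ in Lemmas A.2 and A.4 therefore increase by at most $\frac18$. Both proofs go through with smaller constants. ∎

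**Remark A.1 (Quadratic growth).** Let $d\ge1000$, $\varepsilon\le1$ and $T\le e^{d/100}$. Suppose we require
$$\ell_{\mathcal P}(\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})\ge\tfrac\alpha2\|\theta-\theta_{\mathcal P}\|^2$$
for all tasks and all $\theta\in\Theta$. Then the minimax risk is still at least $cE$, where $E=\min\{\gamma V,\ D/\sqrt m,\ 1/(\alpha m)\}$.

To see this, consider a point in Lemma A.4 that puts weight $1-w$ on the minimizer. It is within $wD$ of the minimizer and has excess risk at least $w\gamma\rho/16$. The instance therefore has growth constant at least $\gamma\rho/(8D^2)$. Now apply that lemma with $D'=E\sqrt m/32\le D$ and $V'=E/(32\gamma)\le V$. Since $\gamma\sqrt m\ge1$, we have $V'\le D'$. The growth constant becomes $1/(Em)\ge\alpha$, and the risk is at least $cE$.

### A.3 Removing the Floor

**Setting A.2.** Rescale parameters and losses so that $G=V=1$. Then $D\ge1$, $\lambda=1/\sqrt m$, $\Lambda=\log(2dmD)$, and the target risk is $C\lambda$. Translate so that $0\in\Theta$. Each owner subtracts a constant from its loss so that $\ell(0)=0$, which changes no excess risk. It follows that $|M_S(\phi)|\le D$ for $\phi\in\Theta$. Put $s=\lambda/\sqrt d$.

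A *product formula of spread $\Sigma$* at $\phi$ consists of a random seed $\omega$, complex functions $a(\omega)$ and $q_i(\omega,\ell)$, and widths $w_i(\omega)\in(0,2]$. We require, for all seeds and records,
$$|a|\le e^{Cd\Lambda},\qquad|q_i|\le1,\qquad|q_i-1|\le w_i,\qquad\sum_iw_i^2\le\Sigma.$$
We also require the two sides of (3) to differ by at most $C\lambda$ for every $S$.

**Lemma A.5.** *In Setting A.2, suppose every $\phi\in\Theta$ has a product formula of spread $\Sigma$. Let owner $i$ add independent Laplace noise of scale $3w_i/\varepsilon$ to the real and imaginary parts of $q_i$. Then Algorithm 2 is task-local $\varepsilon$-DP. Its transfer risk is at most $C\lambda$ whenever*
$$\log T\ge C\big(d\Lambda+\min\{m\log(2/\varepsilon),\ \Sigma/\varepsilon^2\}\big).$$

*Proof.* Given the seed, $q_i$ ranges over a disc of radius $w_i$. Its $\ell_1$-sensitivity in $\mathbb R^2$ is at most $2\sqrt2w_i\le3w_i$, which proves privacy.

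Let $X=\operatorname{Re}(a\prod_i\tilde q_i)$ be the statistic of a task assigned to $\phi$. Given $\omega$ and $S$, the noises are independent and centered. Hence $\mathbb EX$ is within $C\lambda$ of $\bar M(\phi):=\mathbb E_{\mathcal P,S}M_S(\phi)$. Moreover,
$$\mathbb EX^2\le e^{Cd\Lambda}\sup_\omega\prod_i\Big(1+\frac{36w_i^2}{\varepsilon^2}\Big)\le e^{Cd\Lambda}\min\Big\{\Big(1+\frac{144}{\varepsilon^2}\Big)^m,\ e^{36\Sigma/\varepsilon^2}\Big\}=:K.$$

Take a $1$-net $N\subseteq\Theta$ with $|N|\le(1+2D)^d$. The assumption on $T$ gives each point at least $|N|K/\lambda^2$ tasks. The variances of the $|N|$ averages then sum to at most $\lambda^2$, so the largest deviation of an average from its mean has expectation at most $\lambda$. Therefore
$$\mathbb E\bar M(\hat\phi)\le\min_{\phi\in N}\bar M(\phi)+C\lambda.$$
Choose $\phi\in N$ within distance $1$ of $\phi^*$, and substitute $\theta_{\mathcal P}$ into (2). By (1), $\bar M(\phi)\le\mathbb E\ell_{\mathcal P}(\theta_{\mathcal P})+2\lambda$.

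It remains to apply stability (Bousquet and Elisseeff, 2002). Replacing one test record changes the $\lambda$-strongly convex objective in (2) by a $(2/m)$-Lipschitz function. This moves the minimizer by at most $2/(\lambda m)=2\lambda$. Exchanging a record with an independent copy shows that the expected risk of $\hat\theta$ exceeds its expected empirical risk by at most $2\lambda$. Its empirical risk is at most $M_S(\hat\phi)$, so $\mathbb E\ell_{\mathcal P}(\hat\theta)\le\mathbb E\bar M(\hat\phi)+2\lambda$. ∎

**Lemma A.6.** *In Setting A.2, convex losses have a product formula of spread $d^2+4(d+1)$ at every $\phi\in\Theta$.*

*Proof.* *Smoothing.* Extend each loss to $\mathbb R^d$ by $\bar\ell_i(y)=\min_{\theta\in\Theta}\{\ell_i(\theta)+\|y-\theta\|\}$. This extension is convex and $1$-Lipschitz. The function
$$\frac1m\sum_i\bar\ell_i(y)+\operatorname{dist}(y,\Theta)+\frac\lambda2\|y-\phi\|^2$$
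does not increase when $y$ is projected onto $\Theta$. Its minimum over $\mathbb R^d$ is therefore $M_S(\phi)$.

Convolve $\bar\ell_i$ and $\operatorname{dist}(\cdot,\Theta)$ with $\mathcal N(0,s^2I)$, and call the results $f_i$ and $f_0$. They are smooth, convex and $1$-Lipschitz. Each is within $\lambda$ of the original and has second partial derivatives bounded by $1/s$. Define
$$F_0(y)=f_0(y)+\frac\lambda2\|y-\phi\|^2,\qquad F_i=f_i+F_0,\qquad F=\frac1m\sum_{i=1}^mF_i.$$
The function $F_0$ is public, owner $i$ knows $F_i$, and $|\min F-M_S(\phi)|\le2\lambda$.

Since $F$ is smooth and $\lambda$-strongly convex, $\nabla F$ is a diffeomorphism of $\mathbb R^d$. The point $y_g=(\nabla F)^{-1}(g)$ satisfies
$$0\le F(y_g)-\min F\le\frac{\|g\|^2}{2\lambda},\qquad\lambda\|y_g-\phi\|\le\|g\|+2.\tag{7}$$

*The kernel.* The Jackson kernel
$$J(t)=\frac3{8\pi}\Big(\frac{\sin(t/4)}{t/4}\Big)^4$$
is a probability density with second moment $12$. The function $\frac{8\pi}3J$ is the characteristic function of a sum of four independent uniform variables on $[-\frac14,\frac14]$. Hence the density $\nu(g)=\prod_ks^{-1}J(g_k/s)$ satisfies
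$$\mathbb E_{g\sim\nu}\|g\|^2=12\lambda^2,\qquad\nu(g)=\Big(\frac3{8\pi s}\Big)^d\,\mathbb E_\xi\,e^{\mathrm i\langle\xi,g\rangle},$$
for a random vector $\xi$ with $\|\xi\|\le\sqrt d/s=d\sqrt m$.

*Change of variables.* Let $Y$ be the ball of radius $3D/\lambda$ around $\phi$. Substituting $g=\nabla F(y)$ gives
$$I:=\int_YF(y)\,\nu(\nabla F(y))\det\nabla^2F(y)\,dy=\mathbb E_{g\sim\nu}\big[F(y_g)\mathbf 1\{y_g\in Y\}\big].$$
By (7), $y_g\notin Y$ implies $\|g\|>D$, which has probability at most $12\lambda^2/D^2$. Also $|\min F|\le3D$. Thus $|I-\min F|\le6\lambda+36\lambda^2/D$, and so $|I-M_S(\phi)|\le44\lambda$.

*Factorization.* Let $\varpi$ be a uniform permutation of $[d]$, and let $i_0,\dots,i_d$ be independent and uniform in $[m]$. The Leibniz formula gives
$$F(y)\det\nabla^2F(y)=d!\;\mathbb E\Big[\operatorname{sgn}(\varpi)\,F_{i_0}(y)\prod_{k=1}^d\partial_k\partial_{\varpi(k)}F_{i_k}(y)\Big].$$
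On $Y$, every $F_i$ and all its second partial derivatives are bounded in absolute value by $L=20D^2\sqrt{dm}$. Take the seed $\omega=(y,\xi,\varpi,i_0,\dots,i_d)$, with independent components and $y$ uniform in $Y$. Set
$$a=\operatorname{vol}(Y)\Big(\frac3{8\pi s}\Big)^dd!\,L^{d+1}\operatorname{sgn}(\varpi)\,e^{\mathrm i\langle\xi,\nabla F_0(y)\rangle},$$
$$q_i=e^{\mathrm i\langle\xi,\nabla f_i(y)\rangle/m}\Big(\frac{F_i(y)}L\Big)^{\mathbf 1\{i=i_0\}}\prod_{k\ge1:\ i_k=i}\frac{\partial_k\partial_{\varpi(k)}F_i(y)}L.$$
Then $\mathbb E_\omega[a\prod_iq_i]=I$, $|a|\le e^{Cd\Lambda}$ and $|q_i|\le1$.

At most $d+1$ owners appear among $i_0,\dots,i_d$, and we give them width $2$. For every other owner, $q_i$ is a pure phase of angle at most $\|\xi\|/m\le d/\sqrt m$. We give these owners width $\min\{2,d/\sqrt m\}$. The squared widths sum to at most $4(d+1)+d^2$. ∎

For linear losses we can clip the phases. We do so in a square root of the density, where Plancherel's theorem controls the error.

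**Lemma A.7.** *In Setting A.2, linear losses have a product formula of spread $8d\Lambda$ at every $\phi\in\Theta$.*

*Proof.* Write $\ell_i(\theta)=\langle z_i,\theta\rangle$ with $\|z_i\|\le1$, and let $\bar z=\frac1m\sum_iz_i$. Then $M_S(\phi)=\Psi(\bar z)$ for the public function
$$\Psi(y)=\min_{\theta\in\Theta}\ \langle y,\theta\rangle+\frac\lambda2\|\theta-\phi\|^2,$$
which satisfies $|\Psi(y)|\le D\|y\|$. If $\theta_0$ attains the minimum at $\bar z$, strong convexity gives
$$-\frac{\|g\|^2}{2\lambda}\le\Psi(\bar z+g)-\Psi(\bar z)-\langle g,\theta_0\rangle\le0.$$
For $g\sim\mathcal N(0,s^2I)$, it follows that $|\mathbb E\Psi(\bar z+g)-M_S(\phi)|\le\lambda/2$.

Let $Y$ be the ball of radius $2D$ around $0$. If $\bar z+g\notin Y$, then $\|g\|>D$ and $|\Psi(\bar z+g)|\le2\|g\|^2$. Restricting the expectation to $Y$ thus changes it by at most $2\lambda^2$.

Let $f(\xi)=(2s^2/\pi)^{d/4}e^{-s^2\|\xi\|^2}$, so that $f^2$ is the density of $\mathcal N(0,I/(4s^2))$. Let $[\cdot]$ denote clipping to $[-t,t]$, where $t=\sqrt{2\Lambda}/s$. Define
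$$\psi(y)=(2\pi)^{-d/2}\int f(\xi)\,e^{-\mathrm i\langle\xi,y\rangle}\prod_ie^{\mathrm i[\langle\xi,z_i\rangle]/m}\,d\xi.$$
Let $\psi_0$ be the same function without clipping. Both have $L_2$-norm one, and $|\psi_0|^2$ is the density of $\mathcal N(\bar z,s^2I)$.

Under $f^2$, some clipping occurs with probability at most $2me^{-2s^2t^2}=2me^{-4\Lambda}$. By Cauchy–Schwarz and Plancherel's theorem,
$$\big\||\psi|^2-|\psi_0|^2\big\|_1\le2\|\psi-\psi_0\|_2\le2\sqrt{8m}\,e^{-2\Lambda}.$$
Since $|\Psi|\le2D^2$ on $Y$, replacing $\psi_0$ by $\psi$ changes $\int_Y\Psi|\psi_0|^2$ by at most $3\lambda$. Hence $\int_Y\Psi|\psi|^2$ is within $6\lambda$ of $M_S(\phi)$.

Now expand $|\psi|^2$ as a double integral. Take the seed $\omega=(y,\xi,\xi')$ with independent components, where $y$ is uniform in $Y$ and $\xi,\xi'$ have density $f/\|f\|_1$. Then $\int_Y\Psi|\psi|^2=\mathbb E_\omega[a\prod_iq_i]$, where
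$$a=(2\pi)^{-d}\operatorname{vol}(Y)\,\|f\|_1^2\,\Psi(y)\,e^{-\mathrm i\langle\xi-\xi',y\rangle},\qquad q_i=e^{\mathrm i([\langle\xi,z_i\rangle]-[\langle\xi',z_i\rangle])/m}.$$
We have $\|f\|_1^2=(2\pi/s^2)^{d/2}$, so $|a|\le e^{Cd\Lambda}$. The widths $w_i=\min\{2,2t/m\}$ satisfy $\sum_iw_i^2\le4t^2/m=8d\Lambda$. ∎

**Proof of Theorem 3.2.** Combine Lemma A.5 with Lemma A.6 for (a), and with Lemma A.7 for (b). Undoing the scaling turns $C\lambda$ into $CGV/\sqrt m$. All seeds can be published in advance, so the protocol is non-interactive. ∎

**Proof of Corollary 3.1.** The task-local claims follow from Theorem 3.1 and Theorem 3.2(a).

For the other notions, take $G=1$. Let each task-owner run step 2 of Algorithm 1 with raw subgradients, so that $\|\Delta_t\|\le\eta m$. It releases only $\eta m\,\mathcal R(\Delta_t/(\eta m))$. This message is $\varepsilon$-DP with respect to the task's whole dataset. The protocol therefore satisfies local DP, and hence global and task-global DP.

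Apply Lemma A.1 with $B=1$, $U=\eta mB_\varepsilon$ and $\beta=1/(2mB_\varepsilon^2)$. The transfer risk is at most
$$\frac{V^2+mB_\varepsilon^2D^2/T}{\eta m}+\eta.$$
For $\varepsilon=1$, $D^2=mV^2$, $T\ge dm^2$ and $\eta=V/\sqrt m$, this is $O(V/\sqrt m)$. ∎
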